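# PANELS OF TIME SERIES WITHOUT THE PANEL: ADDITIVE AUTOREGRESSIONS FROM REPEATED CROSS SECTIONS

Claude

*Autonomous unpublished manuscript*

This paper asks whether an additive panel autoregression with unknown time effects and individual effects can be learned when nobody is followed from one period to the next. We consider contractive models whose components straighten out in the right tail. The errors contain a normal component, errors and individual effects have exponential moments, and the time effects move freely in some interval. If the model is linear, the cross sections say nothing about its coefficients. If the first lag enters nonlinearly, they determine all components, the laws of the errors and the individual effects, and the joint law of an individual's history. In general they are exactly as informative as panels interviewed every $q$th period, where $q$ is an explicit greatest common divisor of lags. Losing the links has a price. For $\beta$-smooth components that are constant on either side of a bounded interval, sub-Gaussian disturbances, i.i.d. time effects, and polynomially many periods, the minimax rate is $(\log n)^{-\beta+o(1)}$.

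## 1. INTRODUCTION

The usual reason for following individuals over time is that dynamics cannot be seen otherwise. Repeated cross sections show how a distribution changes, but not who moves where. Yet they are often the only data that cover a long span.

Mammen, Støve, and Tjøstheim (2009), MST below, developed a theory of nonparametric additive models for panels of time series. The autoregressive version of their model is

$$Y^{it}=\sum_{j=1}^p m_j(Y^{i,t-j})+\eta_t+\lambda_i+\varepsilon^{it}. \tag{1.1}$$

They estimate the $m_j$ from linked observations by smooth backfitting. In their theory the time effects $\eta_t$ are a nuisance, and the cross-sectional distributions that these effects push around serve only as design distributions. We ask whether these distributions, by themselves, determine the model.

At first sight they cannot. Whatever the $m_j$ are, the time effects can be chosen to reproduce all cross-sectional means. In a linear model they do nothing else, and every cross section is a translate of a single law.

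In a nonlinear model the time effects also change the shape of the distribution. Take $p=1$, let $a_t$ be the mean at date $t$, and suppose that the disturbances are small. Then

$$Y^{it}-a_t\approx m_1'(a_{t-1})\,(Y^{i,t-1}-a_{t-1})+\lambda_i+\varepsilon^{it}.$$

The cross section thus shows a projection of the pair $(Y^{i,t-1},\lambda_i+\varepsilon^{it})$, in a direction that turns as the time effects move. Sufficiently many projections determine a joint law. The difficulty is that the directions and the shifts are unknown, and the disturbances are not small.

We show that the idea nevertheless leads to an exact answer. We assume that the model is contractive, that its components straighten out in the right tail, that the errors contain a normal component, that exponential moments exist, and that the time effects vary freely in an interval, however short. Theorem 1 then describes all models in this class that have the same cross sections. If $m_1$ is nonlinear, there is only one. In particular, state dependence can be separated from individual heterogeneity without observing anyone twice.

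Contractivity is not needed to recover the joint law of a short history from many populations (Theorem 2). We also give a consistent estimator (Theorem 3) and find the minimax rate for components with compactly supported derivatives (Theorem 4).

The estimation of dynamic models from repeated cross sections goes back to Deaton (1985) and Moffitt (1993); see Verbeek and Vella (2005) and, for polynomial dynamics, Antman and McKenzie (2007). These methods use equations for cohort means, which are empty if each cohort has unrestricted time effects. Deaton and Paxson (1994) use the growth of dispersion within a cohort. Dang, Lanjouw, Luoto, and McKenzie (2014) bound mobility, because the dependence between periods is unknown. Almuzara, Arellano, Blundell, and Bonhomme (2026) identify nonlinear income processes with aggregate shocks from a time series of short linked panels.

A parallel literature recovers diffusions from snapshots. Guan et al. (2026) prove that a gradient-flow diffusion is identified from its marginals exactly when it is out of equilibrium. There the whole Markov state is observed in continuous time, and there is no unknown forcing. Wang, George, and Jacobs (2026) and Marecek, Biffis, Langbridge, and Shorten (2026) fit models with hidden states to marginals.

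Also related is unlinked regression, for which Rigollet and Weed (2019) found a logarithmic minimax rate with a monotone function and a known error law. Rothenhäusler, Heinze, Peters, and Meinshausen (2015) use unknown shifts for identification in linear systems whose variables are observed jointly. We know of no earlier result that recovers the joint law of a nonparametric process with lags and individual effects from univariate marginals under unknown time effects.

Several ideas in the proofs are borrowed. Recovering a joint law from projections is the principle of random coefficient regression (Beran and Hall, 1992; Hoderlein, Klemelä, and Mammen, 2010). Hadamard's factorization is used as in phase retrieval (Walther, 1963). The Fourier argument in Lemma 3 is of the kind used to study bounded completeness of location families (Mattner, 1993).

Section 2 treats identification and Section 3 estimation. Section 4 lists what remains open. Section 5 states the general theorem on which the identification results rest, and Section 6 contains the proofs.

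## 2. IDENTIFICATION FROM CROSS SECTIONS

### 2.1. The Model and Its Normal Form

We drop the index $i$ and write

$$Y_t=\sum_{j=1}^p m_j(Y_{t-j})+\eta_t+\lambda+\varepsilon_t,\qquad t\in\mathbb Z. \tag{2.1}$$

The time effects $\eta=(\eta_t)$ are unknown constants. The individual effect $\lambda$ is a draw from the population. The parameter $\theta$ consists of $m_1,\dots,m_p$ and the laws of $\lambda$ and $\varepsilon_t$. A tilde marks a second model of the same order, and $\sim$ denotes equality in law.

Let $\mathcal G$ be the linear space of Lipschitz functions $g$ with $g(0)=0$ such that, for every $h>0$,

$$\nabla_h^2g(x):=g(x+2h)-2g(x+h)+g(x)\to0\qquad(x\to+\infty). \tag{2.2}$$

Condition (2.2) holds whenever $g'$ has a limit at $+\infty$. It covers the components in the time series simulation of MST. Put $\mathcal G_0=\{g\in\mathcal G:g(1)=0\}$. The only linear function in $\mathcal G_0$ is zero.

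We call a random vector $V$ *regular* if it is the sum of a nondegenerate normal vector and an independent random vector, and if it has an exponential moment, that is, $\mathrm E\,e^{\delta|V|}<\infty$ for some $\delta>0$. Finite normal mixtures are regular. Our assumptions are as follows.

**(A1)** The $m_j$ lie in $\mathcal G$, and their Lipschitz constants satisfy $\sum_j\operatorname{Lip}(m_j)<1$.

**(A2)** The variables $\lambda$ and $\varepsilon_t$, $t\in\mathbb Z$, are independent and have mean zero. The $\varepsilon_t$ are identically distributed and regular, and $\lambda$ has an exponential moment.

**(A3)** The sequence $\eta$ is bounded. There is a nonempty bounded open interval $I$ such that every finite string of numbers in $I$ can be approximated arbitrarily well by a string of consecutive time effects.

The variance of the normal component is unknown, and $\lambda=0$ is allowed. Assumption (A3) holds for almost every path of a bounded i.i.d. sequence whose support contains an interval, and for stable autoregressions driven by such a sequence. For bounded time effects, (2.1) has a unique solution with paths of at most polynomial growth, and we always mean this solution.

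It is useful to remove the linear part of the model. Put

$$\rho_j=m_j(1),\qquad g_j(x)=m_j(x)-\rho_jx,\qquad A(z)=1-\sum_{j=1}^p\rho_jz^j .$$

By (A1), $A$ has no zeros in the closed unit disk. Write $1/A(z)=\sum_{l\ge0}\psi_lz^l$ and define

$$k_j=\sum_{l=1}^{\min(j,p)}\psi_{j-l}\,g_l\in\mathcal G_0 .$$

With the lag operator $L$, model (2.1) is equivalent to the *normal form*

$$Y_t=\zeta_t+V_t+\sum_{j\ge1}k_j(Y_{t-j}),\qquad \zeta_t=A(L)^{-1}\eta_t,\quad V_t=A(L)^{-1}(\lambda+\varepsilon_t). \tag{2.3}$$

Each $k_j$ is either zero or nonlinear. We put

$$q=\gcd\{j:k_j\neq0\},$$

with $q=0$ if all $k_j$ vanish, that is, if the model is linear.

### 2.2. One Population Observed over a Long Time

**THEOREM 1.** *Let $\theta$ and $\tilde\theta$ satisfy (A1) and (A2), let $\eta$ satisfy (A3), and let $\tilde\eta$ be bounded. Then the following statements are equivalent.*

*(a) $\tilde Y_t\sim Y_t$ for every $t\in\mathbb Z$.*

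*(b) $(\tilde Y_{s+qt})_{t\in\mathbb Z}\sim(Y_{s+qt})_{t\in\mathbb Z}$ for every $s\in\mathbb Z$.*

*(c) $\tilde\zeta=\zeta$, and*

$$\tilde k_j=k_j\ \text{ for all } j,\qquad(\tilde V_{qt})_{t\in\mathbb Z}\sim(V_{qt})_{t\in\mathbb Z}. \tag{2.4}$$

Statement (b) describes a survey in which $q$ panels take turns, each being interviewed every $q$th period. For $q=1$ it describes an ordinary panel. If $m_1$ is nonlinear, then $k_1=g_1\ne0$ and so $q=1$.

**COROLLARY 1.** *Make the assumptions of Theorem 1.*

*(i) If $q=1$, then (a) implies $\tilde\theta=\theta$ and $\tilde\eta=\eta$.*

*(ii) The same conclusion holds if $p\le2$ and at least one $m_j$ is nonlinear.*

*(iii) If all $m_j$ are linear, then for any numbers $\tilde\rho_j$ with $\sum_j|\tilde\rho_j|<1$ there is a model with $\tilde m_j(x)=\tilde\rho_jx$ that satisfies (A1), (A2), and (a).*

The bound $p\le2$ in (ii) is sharp. Take a nonzero $g\in\mathcal G_0$ with a small Lipschitz constant, normal errors, $\lambda=0$, and

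$$m_1(x)=\rho x,\qquad m_2=g,\qquad m_3=-\rho g .$$

Then $k_2=g$, all other $k_j$ vanish, and $V$ is a Gaussian autoregression with coefficient $\rho$. The law of $(V_{2t})$ does not depend on the sign of $\rho$. By Theorem 1 this sign is not identified.

Condition (2.2) cannot simply be dropped. Let $p=1$, $\lambda=0$, and $m_1(x)=b\sin(\pi x)$ with $0<b<1/\pi$. Let $\varepsilon_t$ be the sum of a normal variable and an independent variable that is uniform on $[-1,1]$. Then $Y_{t-1}$ is uniform modulo 2, so the law of $Y_t-\eta_t$ does not depend on $t$. The cross sections are those of a model without any dynamics.

### 2.3. Many Populations and $T$ Fixed

Suppose now that (2.1) runs only for $t=1,\dots,T$, in many populations such as regions or cohorts. The populations differ only in their unknown time effects. No stability is required here, and the $k_j$ are defined through the formal power series of $1/A$.

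**THEOREM 2.** *Consider two models with components in $\mathcal G$ that satisfy (A2). In each model let $(Y_{1-p},\dots,Y_0,\lambda)$ be independent of $(\varepsilon_1,\dots,\varepsilon_T)$, with a joint law that has an exponential moment and does not depend on the time effects. Let $O\subset\mathbb R^T$ be a set whose closure has an interior point. Suppose that for each $\eta\in O$ there is $\tilde\eta\in\mathbb R^T$ with $\tilde Y_t\sim Y_t$ for $t=1,\dots,T$.*

*Then $\tilde k_j=k_j$ for $j<T$. If $m_1$ is nonlinear, then also $(\tilde Y_1,\dots,\tilde Y_T)\sim(Y_1,\dots,Y_T)$ for every such pair $(\eta,\tilde\eta)$.*

So for nonlinear $m_1$ every transition probability and every measure of mobility is identified in each population. This holds with only two waves, and with arbitrary dependence between the individual effect and the starting values.

## 3. ESTIMATION

### 3.1. A Minimum Distance Estimator

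We return to a single population. Let $\mu_t(\theta,\eta)$ be the law of $Y_t$. Write $W$ and $W_2$ for the Wasserstein distances of orders one and two, applied to laws or to random variables with these laws. Put

$$\operatorname{dist}(\theta,\tilde\theta)=\sum_{j=1}^p\sup_x\frac{|m_j(x)-\tilde m_j(x)|}{1+x^2}+W_2(\lambda,\tilde\lambda)+W_2(\varepsilon_0,\tilde\varepsilon_0).$$

**(A4)** The time effects are a path of a stationary ergodic process with values in a known interval $[-B,B]$. The support of its law, in the product topology, contains $I^{\mathbb Z}$ for a nonempty open interval $I$. Given $\eta$, we observe at each date $t=1,\dots,T$ an i.i.d. sample of size $n$ from $\mu_t(\theta,\eta)$.

**(A5)** The parameter $\theta$ lies in a known set $\Theta$ that is compact for $\operatorname{dist}$. Its elements satisfy (A1) and (A2), with $\sum_j\operatorname{Lip}(m_j)\le r_0<1$ and uniformly bounded fourth moments of $\lambda$ and $\varepsilon_0$.

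Let $\widehat\mu_t$ be the empirical law at date $t$. We define $(\widehat\theta,\widehat\eta)$ as a measurable minimizer of

$$\frac1T\sum_{t=1}^TW\big(\widehat\mu_t,\mu_t(\tilde\theta,\tilde\eta)\big)\qquad\text{over }\tilde\theta\in\Theta,\ \tilde\eta\in[-B,B]^{\mathbb Z}. \tag{3.1}$$

**THEOREM 3.** *Assume (A4) and (A5), and let $n\to\infty$ and $T\to\infty$ at any relative rate. Then the distance from $\widehat\theta$ to the set of $\tilde\theta\in\Theta$ that satisfy (2.4) tends to zero in probability. In particular, $\widehat\theta$ is consistent if $q=1$.*

### 3.2. The Minimax Rate

For the rate we consider components that vary only on $[0,1]$, the interval on which MST estimate them. Fix $\beta\ge1$ and positive constants $M,\sigma,\delta$ and $r_0<1$. Let $\Theta_\beta$ be the set of all $\theta$ that satisfy (A2) and the following conditions.

- Each $m_j$ vanishes on $(-\infty,0]$, is constant on $[1,\infty)$, and has Hölder norm of order $\beta$ on $\mathbb R$ at most $M$. Moreover $\sum_j\operatorname{Lip}(m_j)\le r_0$.
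- The error is the sum of an $N(0,\sigma^2)$ variable and an independent variable.
- $\mathrm E\,e^{\delta\lambda^2}\le M$ and $\mathrm E\,e^{\delta\varepsilon_0^2}\le M$.

We suppose that the constants allow $\lambda=0$ and $\varepsilon_0\sim N(0,\sigma^2)$. The set $\Theta_\beta$ satisfies (A5).

**THEOREM 4.** *Assume (A4) with i.i.d. time effects whose density is bounded away from zero on $I$. Let the samples at different dates be independent given $\eta$, and let $n^{1/b}\le T\le n^b$ for some $b\ge1$. Then for every $\gamma\in(0,1)$ there is $C$ such that, for large $n$,*

$$C^{-1}(\log n)^{-\beta/\gamma}\ \le\ \inf_{\widehat m}\sup_{\theta\in\Theta_\beta}\mathrm E\max_j\|\widehat m_j-m_j\|_\infty\ \le\ C(\log n)^{-\beta\gamma}.$$

*The upper bound is attained by (3.1) with $\Theta=\Theta_\beta$. The lower bound holds even if the time effects and the error law are known and $\lambda=0$.*

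For $\beta=2$ the rate is $(\log n)^{-2+o(1)}$. With linked data and no individual effects, MST obtain the pointwise rate $(nT)^{-2/5}$ under their growth condition on $T$. On the other hand, unknown time effects, an unknown error law, and individual effects do not change the exponent in Theorem 4.

## 4. SUMMARY AND EXTENSIONS

Under our assumptions, time effects and a nonlinear first lag together replace the links between periods as far as identification is concerned. They do not replace them as far as precision is concerned.

Several questions are left open. We do not know whether Theorem 1 holds without a normal component in the errors, or whether polynomial rates are possible for rougher error laws. Our identification results use infinitely many cross sections. We have not studied rates in parametric submodels, external covariates, or the numerical minimization of (3.1), which is not a convex problem.

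## 5. A GENERAL THEOREM FOR ADDITIVE RECURSIONS

Let $V$ be a random vector in $\mathbb R^T$, and let $k_{ts}\in\mathcal G_0$ for $1\le s<t\le T$. For $\zeta\in\mathbb R^T$ define

$$Y_t(\zeta)=\zeta_t+V_t+\sum_{s<t}k_{ts}(Y_s(\zeta)),\qquad t=1,\dots,T. \tag{5.1}$$

Draw an arrow from $s$ to $t$ if $k_{ts}\neq0$. Let $\mathcal A(t)$ consist of $t$ and all dates from which a chain of arrows leads to $t$. Define $\tilde Y$ in the same way from $\tilde V$ and $\tilde k_{ts}\in\mathcal G_0$.

**THEOREM 5.** *Let $V$ and $\tilde V$ be regular, and let $O\subset\mathbb R^T$ be a set whose closure has an interior point. Suppose that for each $\zeta\in O$ there is $\tilde\zeta$ with $\tilde Y_t(\tilde\zeta)\sim Y_t(\zeta)$ for all $t$. Then $\tilde k_{ts}=k_{ts}$ for all $s<t$, $\tilde\zeta=\zeta+\mathrm EV-\mathrm E\tilde V$, and*

$$(\tilde Y_s(\tilde\zeta))_{s\in\mathcal A(t)}\sim(Y_s(\zeta))_{s\in\mathcal A(t)}\qquad\text{for all }t\text{ and all }\zeta\in O.$$

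The components may change over time. Apart from regularity, the dependence among $V_1,\dots,V_T$ is unrestricted. Nothing more can be learned, because $Y_t$ involves only the $V_s$ with $s\in\mathcal A(t)$.

## 6. PROOFS

The proof of Theorem 5 comes last but does not use the others. We write $C$ for positive constants and $r$ for constants in $(0,1)$; both may change from line to line. The tools from complex analysis are classical; see, e.g., Levin (1996).

One fact is used twice. If $V$ is regular and $\phi$ is measurable with at most linear growth, then $\zeta\mapsto\mathrm E\,\phi(\zeta+V)$ extends to an entire function with

$$|\mathrm E\,\phi(\zeta+V)|\le C\exp(C|\zeta|^2). \tag{6.1}$$

Indeed, it is the convolution of a function of at most linear growth with a normal density $\varphi_\Sigma$, and $|\varphi_\Sigma(x+iy)|=\varphi_\Sigma(x)\exp(y^\top\Sigma^{-1}y/2)$.

**Proof of Theorem 1.** *Step 1: Fading memory.* Write $(1-\sum_j\operatorname{Lip}(m_j)z^j)^{-1}=\sum_lb_lz^l$, so that $0\le b_l\le Cr^l$. Let $\mathcal S$ be the space of two-sided sequences of at most polynomial growth. For $w\in\mathcal S$, iteration shows that $y_t=\sum_jm_j(y_{t-j})+w_t$ has exactly one solution in $\mathcal S$, and that the solutions for two inputs satisfy

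$$|y_t-y_t'|\le\sum_{l\ge0}b_l|w_{t-l}-w'_{t-l}|. \tag{6.2}$$

Hence $|Y_t|\le C+\sum_lb_l|\lambda+\varepsilon_{t-l}|$. By Jensen's inequality the $Y_t$ have a common exponential moment bound.

For a bounded sequence $a$, consider the centered recursion

$$Z_t=\sum_j\big\{m_j(a_{t-j}+Z_{t-j})-\mathrm E\,m_j(a_{t-j}+Z_{t-j})\big\}+\lambda+\varepsilon_t .$$

Centering does not increase $L_2$ norms. The right side is therefore a contraction on $L_2$-bounded sequences. There is a unique such solution $Z(a)$, and

$$\|Z_t(a)-Z_t(a')\|_2\le\sum_{l\ge1}b_l|a_{t-l}-a'_{t-l}|. \tag{6.3}$$

The process $a+Z(a)$ is the unique solution of (2.1), with bounded time effects, that has means $a$.

Given $\eta$, put $a_t=\mathrm EY_t$ and call $\tilde Y=a+\tilde Z(a)$ the *matched process*. It solves the second model with the time effects

$$\tilde\eta_t=\eta_t+\sum_j\big\{\mathrm E\,m_j(Y_{t-j})-\mathrm E\,\tilde m_j(\tilde Y_{t-j})\big\}. \tag{6.4}$$

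Both $\tilde\eta_t$ and $\tilde Y_t$ depend on $\eta$ only through $\eta_s$, $s\le t$. Put $\Delta_t(\tilde\theta,\eta)=W(Y_t,\tilde Y_t)$. This is $\Delta_0$ evaluated at the shifted sequence. By (6.2) and (6.3),

$$|\Delta_t(\tilde\theta,\eta)-\Delta_t(\tilde\theta,\eta')|\le C\sum_{l\ge0}r^l|\eta_{t-l}-\eta'_{t-l}|. \tag{6.5}$$

*Step 2: (a) implies (c).* Under (a) the second process is the matched one, and $\Delta_t(\tilde\theta,\eta)=0$ for all $t$. By (A3) and (6.5),

$$\Delta_0(\tilde\theta,\eta')=0\qquad\text{for all }\eta'\in I^{\mathbb Z}. \tag{6.6}$$

We show that (6.6) implies (2.4). Take time effects $\eta'\in I^{\mathbb Z}$ and the matched process. Fix $T$, and let $\eta_1',\dots,\eta_T'$ vary in $I$ while the other time effects stay fixed. Then $(\zeta_1,\dots,\zeta_T)$ ranges over an open set.

For $1\le t\le T$, add the terms $k_j(Y_{t-j})$ with $j\ge t$ in (2.3) to $V_t$. These terms do not vary, so we obtain a system (5.1) with $k_{ts}=k_{t-s}$. Its disturbance vector has an exponential moment. The normal components of $\varepsilon_1,\dots,\varepsilon_T$ enter it through a unit triangular matrix and are independent of the remaining terms. So it is regular. The same holds for the matched process.

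By (6.6), Theorem 5 applies. As $T$ is arbitrary, $\tilde k_j=k_j$ for all $j$. If $q=0$, then $V_0=Y_0-\mathrm EY_0\sim\tilde V_0$, and (2.4) holds.

Let $q\ge1$. Every large multiple of $q$ is a sum of lags $j$ with $k_j\neq0$. Thus, for given $N$, the dates $q,2q,\dots,Nq$ lie in $\mathcal A(T)$ when $T$ is a large multiple of $q$. By Theorem 5 the two processes have the same joint law at these dates. This holds for all $\eta'\in I^{\mathbb Z}$, and shifting $\eta'$ gives $(\tilde Y_{qt})_{t\in\mathbb Z}\sim(Y_{qt})_{t\in\mathbb Z}$.

Now $V_{qt}$ is the centered version of $Y_{qt}-\sum_lk_{ql}(Y_{q(t-l)})$, and likewise for $\tilde V_{qt}$. This proves (2.4).

Returning to the given time effects, $\zeta_t=\mathrm EY_t-\sum_j\mathrm E\,k_j(Y_{t-j})$ involves only marginal laws. Hence $\tilde\zeta=\zeta$.

*Step 3: (c) implies (b).* The filter $A(L)$ is a bijection of $\mathcal S$. By Step 1, for each $v\in\mathcal S$ the recursion $y_t=v_t+\sum_jk_j(y_{t-j})$ has exactly one solution $\Phi(v)\in\mathcal S$. Under (c), $Y=\Phi(\zeta+V)$ and $\tilde Y=\Phi(\zeta+\tilde V)$ with the same map $\Phi$.

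The recursion links only dates in the same class $s+q\mathbb Z$. If $v$ is set to zero outside this class, the solution is set to zero there and is unchanged on the class. So the restriction of $\Phi(v)$ to the class is a function of the restriction of $v$. Since $V$ and $\tilde V$ are stationary, (b) follows. Finally, (b) clearly implies (a). ∎

**Proof of Corollary 1.** (i) By (2.4) the processes $V$ and $\tilde V$ have the same law. The spectral measure of $V$ consists of a possible atom at zero and a density proportional to $|A(e^{i\omega})|^{-2}$. Hence $|A/\tilde A|$ is constant on the unit circle. Both polynomials equal one at the origin and have no zeros in the closed disk, so $\tilde A=A$.

It follows that $\tilde m_j=m_j$ and $\tilde\eta=\eta$, and that the processes $A(L)V_t=\lambda+\varepsilon_t$ and $\tilde\lambda+\tilde\varepsilon_t$ have the same law. The individual effect is the almost sure limit of their time averages. Thus the laws of $\lambda$ and $\varepsilon_t$ are determined.

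(ii) By (i) we may assume that $m_1$ is linear and $m_2$ is not. Then $k_2=g_2$ and $k_3=\rho_1g_2$, so $q=1$ unless $m_1=0$. If $m_1=0$, then $q=2$ and (2.4) gives

$$\frac{\tilde g_1z+\tilde g_2z^2}{\tilde A(z)}=\frac{g_2z^2}{1-\rho_2z^2}.$$

This forces $\tilde g_1=0$, $\tilde g_2=g_2$, and $\tilde A=A$. Now argue as in (i), using even dates only.

(iii) Write $V_0=G+\Xi$, where $G$ is the centered normal component of $\varepsilon_0$ and $\Xi$ is independent of $G$. Choose normal errors such that $\tilde A(L)^{-1}\tilde\varepsilon_0\sim G$. Take $\tilde\lambda\sim\tilde A(1)\Xi$ and $\tilde\eta=\tilde A(L)\zeta$. Then (c) holds with $q=0$. ∎

**Proof of Theorem 2.** For $t=1,\dots,T$, include the terms $m_j(Y_{t-j})$ with $j\ge t$ in the disturbance. Move the remaining linear terms to the left side, and invert the resulting unit triangular matrix. This gives (5.1) with $k_{ts}=k_{t-s}$, a regular disturbance vector, and $\zeta$ an invertible linear function of $\eta$. Apply Theorem 5. If $k_1\neq0$, then $\mathcal A(T)=\{1,\dots,T\}$. ∎

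**Proof of Theorem 3.** All constants are uniform over $\Theta$. Couple the individual effects and the errors of two candidate models optimally. The contraction argument for (6.3), together with the bound on fourth moments, gives

$$|\Delta_t(\tilde\theta,\eta)-\Delta_t(\theta^*,\eta)|\le C\operatorname{dist}(\tilde\theta,\theta^*). \tag{6.7}$$

The same coupling shows that the criterion (3.1) is continuous, so a measurable minimizer exists.

Put $w_t=W(\mu_t(\theta,\eta),\mu_t(\widehat\theta,\widehat\eta))$. These numbers are bounded. If $F_t$ is the distribution function of $Y_t$, then, given $\eta$,

$$\mathrm E\,W(\widehat\mu_t,\mu_t(\theta,\eta))\le n^{-1/2}\int\sqrt{F_t(1-F_t)}\,dx\le Cn^{-1/2}.$$

By the definition of the estimator, $\mathrm E\,T^{-1}\sum_{t=1}^Tw_t\le Cn^{-1/2}$.

The fitted mean and the true mean at date $t$ differ by at most $w_t$. Comparing the fitted process with the matched process by (6.3), we get $\Delta_t(\widehat\theta,\eta)\le C\sum_{l\ge0}r^lw_{t-l}$. Put $D(\tilde\theta)=\mathrm E\,\Delta_0(\tilde\theta,\eta)$, where the expectation is over $\eta$. Then

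$$\mathrm E\,D(\widehat\theta)\le C(n^{-1/2}+T^{-1})+\mathrm E\sup_{\tilde\theta\in\Theta}\Big|\frac1T\sum_{t=1}^T\Delta_t(\tilde\theta,\eta)-D(\tilde\theta)\Big|. \tag{6.8}$$

The last term tends to zero by the ergodic theorem, (6.7), and compactness.

If $D(\tilde\theta)=0$, then (6.5) and the support condition give (6.6), and hence (2.4). Since $D$ is continuous on the compact set $\Theta$, the theorem follows. ∎

For Theorem 4 we need two lemmas. Put $\ell=\log n$. We call a sequence *negligible* if it is $O(\exp(-\ell^\gamma))$ for every $\gamma<1$. In the lemmas the functions depend on $n$, but the constants and the bounded interval $I$ do not.

**LEMMA 1.** *Let $\kappa\in\{1,2\}$, and let $H$ be entire with $|H(z)|\le C\exp(C|z|^\kappa)$. If $\sup_I|H|$ is negligible, then so is $\sup\{|H(z)|:|z|\le\ell^{\gamma/\kappa}\}$ for every $\gamma\in(0,1)$.*

*Proof.* Take $\gamma<\gamma'<1$, and put $N=\lceil\ell^{\gamma'}\rceil$, $R=\ell^{\gamma/\kappa}$, and $S=N^{1/\kappa}$. By Cauchy's estimate on the circle of radius $S$, the Taylor polynomial of degree $N$ approximates $H$ on $|z|\le s$ with error at most $(Cs/S)^N$, for $s\le S/2$.

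This polynomial is therefore at most $\sup_I|H|+(C/S)^N$ on $I$. On $|z|\le R$, a polynomial of degree $N$ is at most $(CR)^N$ times its supremum on $I$. Hence

$$\sup_{|z|\le R}|H|\le(CR)^N\sup_I|H|+2(CR/S)^N=O(e^{-N}).$$

As $\gamma'$ can be arbitrarily close to one, the claim follows. ∎

**LEMMA 2.** *Fix $u>0$. Let $F,\tilde F,c$ be entire and bounded by $C\exp(C|z|^2)$. Suppose that $|F(0)|,|\tilde F(0)|\ge1/2$ and that $|c'(x)|\le C\exp(-x^2/C)$ for real $x$. If $\int_I|F-e^{iuc}\tilde F|\,dx$ is negligible, then so is $\int_{\mathbb R}|c'|\,dx$.*

*Proof.* The function $Q=F-e^{iuc}\tilde F$ has a bounded second derivative on $I$. By interpolation, $\sup_I(|Q|+|Q'|)\le C(\int_I|Q|)^{1/3}$ for large $n$. Consequently

$$H:=F'\tilde F-F\tilde F'-iuc'F\tilde F=Q'\tilde F-Q\tilde F'-iuc'Q\tilde F$$

is negligible on $I$. The first expression shows that $|H(z)|\le C\exp(C|z|^2)$. Fix $\gamma\in(0,1)$ and put $R=\ell^{\gamma/2}$. By Lemma 1, $H$ is negligible on $|z|\le2R$.

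By Jensen's formula, $F$ and $\tilde F$ have at most $CR^2$ zeros in $|z|\le4R$. So there is a circle $\Gamma$ about the origin, with radius in $[R,2R]$, at distance at least $1/(CR)$ from all these zeros.

Let $P(z)=\prod_\nu\{(z-z_\nu)/R\}$, the product being over the zeros of $F$ in $|z|\le4R$. Then $|P|\ge1$ on $|z|=5R$ and $|P(0)|\le e^{CR^2}$. Hence $F/P$ is at most $e^{CR^2}$ in modulus on $|z|\le5R$, is at least $e^{-CR^2}$ in modulus at the origin, and has no zeros in $|z|\le4R$. By the Borel–Carathéodory inequality, a branch of $\log(F/P)$ is $O(R^2)$ on $|z|\le3R$. Its derivative is then $O(R)$ on $|z|\le2R$. Thus on $\Gamma$,

$$|F'/F|\le CR^3,\qquad|F|\ge\exp(-CR^2\log R).$$

The same bounds hold for $\tilde F$.

Since $iuc'=F'/F-\tilde F'/\tilde F-H/(F\tilde F)$, we get $|c'|\le CR^3$ on $\Gamma$, and hence on $|z|\le R$. On the segment $[R/4,R/2]$ we have $|c'|\le Ce^{-R^2/C}$.

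Apply the two-constants theorem in the disk $|z|<R$ slit along this segment. By scaling, the harmonic measure of the slit is bounded below on $|z|\le R/2$, uniformly in $R$. Hence $|c'|\le Ce^{-R^2/C}$ on $|z|\le R/2$. With the assumed decay on the real line this gives $\int|c'|\le C\exp(-\ell^\gamma/C)$. As $\gamma<1$ was arbitrary, the lemma follows. ∎

**Proof of Theorem 4.** *Step 1: The discrepancy is polynomially small.* The set $\Theta_\beta$ has an $\epsilon$-net of log-cardinality at most $C\epsilon^{-2}$. For the Lipschitz components this is standard. For the two laws, truncate at $\log(1/\epsilon)$, round the values to multiples of $\epsilon$, and round the probabilities to multiples of $\epsilon^4$.

By (6.5) and the bounded differences inequality (McDiarmid, 1989), each centered average in (6.8) is sub-Gaussian with variance factor $C/T$. By (6.7), the expected supremum is at most $C\epsilon+C\epsilon^{-1}T^{-1/2}$. Take $\epsilon=T^{-1/4}$. Then there is $c_0>0$ such that $D(\widehat\theta)\le n^{-c_0}$ with probability at least $1-Cn^{-c_0}$, uniformly in $\theta$.

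The loss is bounded. For the upper bound it therefore suffices to take any sequence of pairs $\theta,\tilde\theta\in\Theta_\beta$ with $D(\tilde\theta)\le n^{-c_0}$, and to show that $d_j=m_j-\tilde m_j$ satisfies $\|d_j\|_\infty=O(\ell^{-\beta\gamma})$.

*Step 2: Stability.* By Fubini's theorem we can fix all $\eta_s$ with $s\neq0$ so that, with $x=\eta_0$,

$$\int_I\sum_{|t|\le p}\Delta_t(\tilde\theta,\eta)\,dx\le Cn^{-c_0}.$$

Write $f\approx g$ if $\int_I|f-g|\,dx$ is negligible. Below, "const" denotes a bounded quantity that does not depend on $x$. By (6.4), the matched time effects are free of $x$ for $t<0$, we have $\tilde\eta_0=x+\text{const}$, and

$$\tilde\eta_t\approx\text{const}+\sum_{l=1}^t\mathrm E\,d_l(Y_{t-l}),\qquad1\le t\le p. \tag{6.9}$$

Let $f_j$ be the Fourier transform of $d_j'$. We prove by induction on $j$ that

$$\sup_{|\omega|\le\ell^\gamma}|f_j(\omega)|\ \text{ is negligible for every }\gamma\in(0,1). \tag{6.10}$$

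Suppose that this holds for all $l<j$. Let $\varphi$ be the $N(0,\sigma^2)$ density. The $f_l$ are bounded, so Fourier inversion and (6.10) with $\gamma=2/3$ show that $\|(d_l*\varphi)'\|_\infty$ is negligible.

Each $Y_s$ is the sum of an $N(0,\sigma^2)$ variable and an independent variable that is Lipschitz in $x$. Hence $\mathrm E\,d_l(Y_s)\approx\text{const}$ for $l<j$. By (6.9) there are constants $e_1,\dots,e_j$ such that

$$\tilde\eta_t\approx e_t\quad(1\le t<j),\qquad\tilde\eta_j\approx e_j+c(x),\qquad c(x)=\mathrm E\,d_j(x+X).$$

Here $X=Y_0-x$ is free of $x$ and has uniformly sub-Gaussian tails.

Let $\tilde Y^\circ$ solve the second model with time effects $\tilde\eta_t$ for $t\le0$ and $e_t$ for $1\le t\le j$. Put $F(x)=\mathrm E\,e^{iuY_j}$ and $\tilde F(x)=\mathrm E\,e^{iu\tilde Y_j^\circ}$. These functions are defined for all real $x$. By (6.2) and the bound on $\Delta_j$, we have $F\approx e^{iuc}\tilde F$.

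Each of $F,\tilde F,c$ is the convolution of $\varphi$ with a uniformly bounded function, so (6.1) holds with uniform constants. The variances of $Y_j$ and $\tilde Y^\circ_j$ are bounded, so $|F(0)|,|\tilde F(0)|\ge1/2$ for a small fixed $u$. Also

$$|c'(x)|\le C\,P(x+X\in[0,1])\le Ce^{-x^2/C}.$$

By Lemma 2, $\int|c'|$ is negligible.

The Fourier transform of $c'$ is $f_j(\omega)\,\mathrm E\,e^{i\omega X}$. The second factor has modulus at least $1/2$ on a fixed neighborhood of zero, so $f_j$ is negligible there. Since $d_j'$ is supported in $[0,1]$, $f_j$ is entire with $|f_j(z)|\le Ce^{|z|}$. Lemma 1 now gives (6.10).

Finally, let $K$ be a Schwartz function whose Fourier transform is supported in $[-1,1]$ and equals one near zero. Put $\Omega=\ell^\gamma$ and $K_\Omega=\Omega K(\Omega\,\cdot)$. Then $\|d_j-d_j*K_\Omega\|_\infty\le C\Omega^{-\beta}$, and $\|(d_j*K_\Omega)'\|_\infty$ is negligible by (6.10). Since $d_j(0)=0$ and $d_j$ varies only on $[0,1]$, we obtain $\|d_j\|_\infty=O(\ell^{-\beta\gamma})$.

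*Step 3: The lower bound.* Choose a nonzero function $\chi$, supported in $[0,1]$, of the form

$$\chi(x)=\int e^{i\xi x}\,\pi(d\xi),\qquad\int e^{|\xi|^\gamma}|\pi|(d\xi)<\infty.$$

An infinite convolution of uniform densities with widths proportional to $l^{-1/\gamma'}$, $l\ge1$, where $\gamma<\gamma'<1$, has this property. Put $g(x)=c_1\omega^{-\beta}\chi(x)\sin(\omega x)$.

Consider the two models with $m_1=\pm g$, no other components, $\lambda=0$, and $N(0,\sigma^2)$ errors. They lie in $\Theta_\beta$ if $c_1$ is small. For large $\omega$ they are at sup-norm distance at least $\omega^{-\beta}/C$.

Let $X$ have the law $\mu$ of any cross section in either model. Then $|\mathrm E\,e^{ivX}|\le e^{-\sigma^2v^2/2}\le Ce^{-|v|^\gamma}$.

For odd $k$, $\sin^k(\omega x)$ is a combination of the functions $e^{il\omega x}$, $l$ odd, with total absolute weight one. Since $|\cdot|^\gamma$ is subadditive, $\int e^{|\xi|^\gamma}|\pi^{*k}|(d\xi)\le C^k$, and $|\xi+l\omega|^\gamma\ge\omega^\gamma-|\xi|^\gamma$ for $l\neq0$. Therefore

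$$|\mathrm E\,g(X)^k|\le C^ke^{-\omega^\gamma}\qquad(k\text{ odd}).$$

Let $P^\pm$ be the two transition kernels at a given date. Expand the normal density in its Taylor series. The even terms cancel, and $\|\varphi^{(k)}\|_1\le\sigma^{-k}\sqrt{k!}$. Thus

$$\|\mu P^+-\mu P^-\|_1\le2\sum_{k\text{ odd}}\frac{|\mathrm E\,g(X)^k|}{\sigma^k\sqrt{k!}}\le Ce^{-\omega^\gamma}.$$

For large $\omega$ the function $g$ is uniformly small, so both kernels contract total variation by a factor of at most $1/2$. Iterating from the infinite past gives $\|\mu_t^+-\mu_t^-\|_1\le Ce^{-\omega^\gamma}$ for all $t$ and all $\eta$.

Take $\omega^\gamma=2\log(nT)$. The total variation distance between the two laws of the data, with $\eta$ included, is then at most $C/(nT)$. Le Cam's two-point bound gives a risk of at least $\omega^{-\beta}/C\ge(\log n)^{-\beta/\gamma}/C$. ∎

The next lemma is the place where condition (2.2) enters.

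**LEMMA 3.** *Let $g\in\mathcal G_0$, and let $\nu\neq0$ be a complex measure on $\mathbb R$ with $\int e^{\delta|x|}\,d|\nu|<\infty$ for some $\delta>0$. Each of the following conditions implies $g=0$:*

*(i) $a\mapsto\int g(a+x)\,\nu(dx)$ is affine;*

*(ii) $\int e^{ig(a+x)}\,\nu(dx)=0$ for all $a$.*

*Proof.* Let $f$ be bounded and uniformly continuous, with $\int f(a+x)\,\nu(dx)=0$ for all $a$. The function $\omega\mapsto\int e^{i\omega x}\nu(dx)$ is real analytic and not identically zero, so its zeros are isolated. The distributional Fourier transform of $f$ is supported on these zeros.

With $K_\Omega$ as in the preceding proof, $f*K_\Omega$ is bounded and has finite spectrum, so it is a trigonometric polynomial. It converges to $f$ uniformly as $\Omega\to\infty$. Hence $f$ is almost periodic. Recall that an almost periodic function with a limit at $+\infty$ is constant.

In case (i), take $f=\nabla_h^2g$. By (2.2), $\nabla_h^2g=0$.

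In case (ii), take $f=e^{ig}$. Then

$$\exp\{i\nabla_h^2g(x)\}=f(x+2h)\,\overline{f(x+h)}^{\,2}f(x)$$

is almost periodic and tends to one, so it equals one. The continuous function $\nabla_h^2g$ takes values in $2\pi\mathbb Z$ and tends to zero. Again $\nabla_h^2g=0$.

In both cases this holds for every $h$. Thus $g$ is affine, and $g(0)=g(1)=0$ gives $g=0$. ∎

**Proof of Theorem 5.** We absorb the means into the shifts and assume $\mathrm EV=\mathrm E\tilde V=0$. Each $Y_t(\zeta)$ is a Lipschitz function of $\zeta+V$ and involves only the first $t$ coordinates.

*Step 1: The shifts of the second model are affine in those of the first.* We show by induction on $t$ that there are real affine functions $\alpha_t$ with $\tilde\zeta_t=\alpha_t(\zeta)$ on $O$, and that

$$\tilde Y_t\big(\alpha_1(\zeta),\dots,\alpha_t(\zeta)\big)\sim Y_t(\zeta)\qquad\text{for all }\zeta\in\mathbb R^T. \tag{6.11}$$

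Suppose that $\alpha_1,\dots,\alpha_{t-1}$ have been found. Put $Y^\circ(\zeta)=\tilde Y_t(\alpha_1(\zeta),\dots,\alpha_{t-1}(\zeta),0)$ and

$$F_u(\zeta)=\mathrm E\,e^{iuY_t(\zeta)},\qquad\tilde F_u(\zeta)=\mathrm E\,e^{iuY^\circ(\zeta)},\qquad c(\zeta)=\mathrm E\,Y_t(\zeta)-\mathrm E\,Y^\circ(\zeta).$$

By (6.1) these functions are entire in $\zeta$, of order at most two. On $O$, equality of the means gives $\tilde\zeta_t=c(\zeta)$. Equality of the laws then gives

$$F_u=e^{iuc}\,\tilde F_u\qquad\text{for all real }u. \tag{6.12}$$

By continuity and analytic continuation, (6.12) holds on $\mathbb C^T$.

Restrict (6.12) to a line $\zeta^0+zv$, $z\in\mathbb C$, with real $\zeta^0$ and $v$. Choose $u\neq0$ so small that $\tilde F_u(\zeta^0)\neq0$. On this line $F_u$ and $\tilde F_u$ are nonzero entire functions of order at most two, and they have the same zeros with the same multiplicities. By Hadamard's factorization theorem, their quotient is the exponential of a polynomial.

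Hence $c$ is a polynomial on the line. But $c$ is Lipschitz on $\mathbb R^T$, so this polynomial has degree at most one. A function that is affine on every line is affine. We put $\alpha_t=c$, and (6.12) gives (6.11).

*Step 2: The components agree.* Take expectations in both recursions. By additivity, only marginal laws appear, and these agree by (6.11). Subtracting gives

$$\alpha_t(\zeta)-\zeta_t=\sum_{s<t}\mathrm E\,(k_{ts}-\tilde k_{ts})(Y_s(\zeta))\qquad(\zeta\in\mathbb R^T).$$

Suppose that some difference $d=k_{ts}-\tilde k_{ts}$ is nonzero, and take the largest such $s$. Only the term with this index depends on $\zeta_s$. It equals $\mathrm E\,d(\zeta_s+X)$, where $X=Y_s(\zeta)-\zeta_s$ is free of $\zeta_s$ and has an exponential moment.

The left side is affine in $\zeta_s$, so Lemma 3(i) gives $d=0$, a contradiction. Hence $\tilde k_{ts}=k_{ts}$ and $\alpha_t(\zeta)=\zeta_t$. In particular, $\tilde Y_t(\zeta)\sim Y_t(\zeta)$ for all $\zeta$.

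*Step 3: The links are recovered.* Fix $t$, and add the elements of $\mathcal A(t)$ one at a time in decreasing order, starting from $\{t\}$. Let $\mathcal B$ be the set obtained so far, and let $s$ be the next element. Assume that $(\tilde Y_\tau(\zeta))_{\tau\in\mathcal B}\sim(Y_\tau(\zeta))_{\tau\in\mathcal B}$ for all $\zeta$. We extend this to $\mathcal B\cup\{s\}$.

Every arrow into $\mathcal B$ starts in $\mathcal A(t)$, and $\mathcal B$ contains all elements of $\mathcal A(t)$ that exceed $s$. So for $\tau\in\mathcal B$,

$$Y_\tau-\zeta_\tau-\sum_{\tau'\in\mathcal B,\ \tau'<\tau}k_{\tau\tau'}(Y_{\tau'})=k_{\tau s}(\zeta_s+X)+U_\tau, \tag{6.13}$$

where

$$X=Y_s-\zeta_s,\qquad U_\tau=V_\tau+\sum_{s'<s}k_{\tau s'}(Y_{s'}).$$

The pair $(X,U)$ does not depend on $\zeta_s$. Define $(\tilde X,\tilde U)$ in the same way. The left side of (6.13), as a vector indexed by $\mathcal B$, has the same law in both models.

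Fix all shifts except $\zeta_s=a$. For $u\in\mathbb R^{\mathcal B}$ put

$$g_u=\sum_{\tau\in\mathcal B}u_\tau k_{\tau s},\qquad\nu_u(dx)=\mathrm E\big[e^{iu^\top U};X\in dx\big]-\mathrm E\big[e^{iu^\top\tilde U};\tilde X\in dx\big].$$

Equality of the characteristic functions of (6.13) says that

$$\int e^{ig_u(a+x)}\,\nu_u(dx)=0\qquad\text{for all }a.$$

Since $s\in\mathcal A(t)$ and $s\ne t$, at least one arrow leads from $s$ into $\mathcal B$. Therefore $g_u$ is a nonzero element of $\mathcal G_0$ for all $u$ outside a proper subspace. For these $u$, Lemma 3(ii) gives $\nu_u=0$.

By continuity in $u$, the pairs $(X,U)$ and $(\tilde X,\tilde U)$ have the same characteristic function, and hence the same law. By (6.13), the vector $(Y_\tau)_{\tau\in\mathcal B\cup\{s\}}$ is a function of $(X,U)$, and it is the same function in both models. This completes the induction. ∎
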